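# Pinning and subdiffusion in multi-velocity auctions with random demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multi-velocity auction model of Carinci, Ferrari, Franceschini and Manelli at its critical point, with random demand. The winning fractions are i.i.d., nonconstant, have mean $1/2$ and stay away from $0$ and $1$. Velocities are bounded, and bids start from a common value with no floor or ceiling. If the harmonic mean of the velocities is positive, the max-price is diffusive. Our subject is the case where it vanishes. For a continuum of bidders whose mass of velocities below $u$ is asymptotic to a multiple of $u^\alpha$, $0<\alpha<1$, we find a phase transition: the time average of the distance from the max-price to its initial value stays bounded if and only if $\alpha<1/2$. For $\alpha>1/2$, the fluctuations in $N$ rounds have order $N^{1-1/(2\alpha)}$ and the rescaled trajectories are tight. Every limit point is non-Gaussian and solves a nonlinear equation with memory, driven by Brownian motion. For $\alpha>2/3$ we prove uniqueness for this equation and obtain an invariance principle with a self-similar limit. It holds also for $n\gg\sqrt N$ bidders with independent velocities.

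**Contents.** 1 Introduction. 2 Continuous model. 3 Discrete model. 4 Scaling limit of the discrete model. 5 Random velocities.

## 1 Introduction

Procurement auctions are often repeated many times with the same sellers, who revise their offers after each round. When the sellers are numerous and follow simple rules, the price is a collective quantity. One can then ask for its speed, the size of its fluctuations and its scaling limit, as for a tagged particle in an interacting system.

In the model of Pinasco, Saintier and Kind [9], the buyer takes the cheapest fraction $p$ of the supply in every round. Winners then raise their bids by a step $\gamma$, and losers lower theirs. The bids gather around the highest accepted bid, called the max-price, which goes to the floor if $p<1/2$ and to the ceiling if $p>1/2$.

Carinci, Ferrari, Franceschini and Manelli [5] solved a continuous version of this model, and then let bidder $i$ use her own step $\gamma v_i$. They found that a market moving as one group has velocity $(2p-1)h$, where $h$ is the harmonic mean of the $v_i$, and that bidders who cannot keep this pace are left behind. They prove this for two velocities, and obtain the harmonic mean formula for more velocities under a periodicity assumption. In [5] the fraction $p$ is fixed and the randomness comes from the initial condition. Its introduction discusses earlier work with a time-dependent $p$.

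A harmonic mean is governed by its smallest terms. It vanishes for distributions as simple as the uniform one on $(0,1]$, and then the formula no longer tells how the price responds to demand. We study this question at the critical point. Throughout, the fractions $p_k$ bought in successive rounds are i.i.d., nonconstant, of mean $1/2$ and bounded away from $0$ and $1$. The velocities lie in $(0,1]$ and all bidders start from the same bid. We take this bid as the origin and $\gamma$ as the unit, and we remove the floor and the ceiling (see Remark 4.4). We write $q_k$ for the max-price in round $k$.

The role of the harmonic mean is taken by the function
$$\Phi(u)=\int\min\{1,u/v\}\,d\mu ,$$
where $\mu$ is the distribution of the bidders. Heuristically, if the price rises at speed $u$, a bidder with $v\ge u$ follows it with a net winning frequency $u/v$, and a slower bidder always wins. So $\Phi(u)$ is the excess demand $2p-1$ that sustains the speed $u$. Over $N$ rounds the mean excess demand has order $N^{-1/2}$, which suggests a displacement
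$$a_N=Nu_N,\qquad\text{where }\ \Phi(u_N)=N^{-1/2}.\tag{1}$$

When $h>0$, and also for uniform velocities, we show that $q_{Nt}/a_N$ converges to a Brownian motion. Our main results concern a continuum of bidders with $\mu(v\le u)\sim\kappa u^\alpha$ as $u\to0$, where $0<\alpha<1$. Then $a_N$ has order $N^H$, with
$$H=1-\frac1{2\alpha}.$$

* If $\alpha<1/2$, the slow bidders pin the price. The average $\frac1N\sum_{k<N}|q_k|$ is almost surely bounded, although the rules are translation invariant and the cumulative excess demand is an unbounded random walk. If $\alpha\ge1/2$, this average is almost surely unbounded (Theorem 3.3).
* If $\alpha>1/2$, the price is subdiffusive with exponent $H$. The paths $q_{Nt}/a_N$ are tight. Every limit point $Q$ is non-Gaussian and satisfies
$$\alpha(1-\alpha)\int_0^\infty (R_vQ)_t\,v^{\alpha-2}\,dv=\sigma B_t .\tag{2}$$
Here $R_vQ$ is the path that chases $Q$ at speed $v$, $B$ is a standard Brownian motion, and $\sigma^2$ is the variance of $2p_k$ (Theorem 4.1).
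* If $\alpha>2/3$, equation (2) determines $Q$ from $B$ within a Hölder class. The rescaled price converges to an $H$-self-similar process whose law depends only on $\alpha$ and $\sigma$ (Theorems 2.2 and 4.2).

We do not prove uniqueness of the limit for $1/2<\alpha\le2/3$. At $\alpha=1/2$ we bound the mean of the time average by $C\log N$, without a matching lower bound.

The difficulty in justifying (1) is that all velocity scales interact. Fast bidders absorb the short-time fluctuations of the demand and pass them on to slower ones. An estimate that loses a constant factor at each dyadic scale gives the wrong exponent. We construct, for every velocity distribution, a quadratic energy in which this transfer is compensated by dissipation with no loss (Proposition 3.2).

The weights in this energy act like the multipliers used in control theory for repeated monotone nonlinearities [7]. The use of barycenters comes from [5]. The uniqueness proof combines Kruzhkov's entropies [8] with a touching argument in the style of viscosity solutions [6].

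Slow agents are known to produce anomalous prices in other market models. Bayraktar, Horst and Sircar [1] derive limits driven by fractional Brownian motion with $H>1/2$ from inert investors, who act independently and do not react to the price. Benzaquen and Bouchaud [2, 3] obtain fractional price dynamics, by formal calculations, from order books with a broad spectrum of time scales. In our model every bidder reacts to the price, and the nonlinearity survives in the limit.

Section 2 defines the limit equation and proves uniqueness. Section 3 treats the discrete model: the energy inequality, the pinning transition, and a bound on the distance from the bids to the max-price. Section 4 contains the scaling limit, and Section 5 transfers it to finitely many bidders with random velocities.

## 2 Continuous model

### 2.1 Evolution

Let $\mathcal C_T$ be the space of continuous functions on $[0,T]$ that vanish at $0$, with the supremum norm $\|\cdot\|$. Given a price path $Q\in\mathcal C_T$, a *bid of velocity* $v>0$ is a $v$-Lipschitz function $b\in\mathcal C_T$ such that
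$$\dot b_t=v\,\operatorname{sign}(Q_t-b_t)\qquad\text{whenever } b_t\ne Q_t .$$

**Lemma 2.1.** *Let $Q,Q'\in\mathcal C_T$ and $v>0$.*

*(a) There is exactly one bid of velocity $v$, denoted $R_vQ$. It depends continuously on $v$.*

*(b) If $z=R_vQ-R_vQ'$ and $d=Q-Q'$, then $(z-d)\dot z\le0$ almost everywhere. In particular $\|z\|\le\|d\|$.*

*(c) If $Q$ is $\eta$-Hölder, $0<\eta<1$, then $\|Q-R_vQ\|\le Cv^{-\eta/(1-\eta)}$, with $C$ independent of $v$.*

*(d) Let $Q^N\to Q$ uniformly and $v_N\to v$. Let $b^N\in\mathcal C_T$ be $v_N$-Lipschitz, with slope $v_N\operatorname{sign}(Q^N_{k/N}-b^N_{k/N})$ on $[k/N,(k+1)/N]$ whenever this sign is nonzero. Then $b^N\to R_vQ$ uniformly.*

*Proof.* Let $b,b'$ be any bids of velocity $v$ for $Q,Q'$, and let $z=b-b'$. If $z_t>d_t$, then $b_t>Q_t$ or $b'_t<Q'_t$. In both cases $\dot z_t\le0$, provided the derivative exists. The case $z_t<d_t$ is symmetric. This proves (b) and uniqueness.

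The paths in (d) are relatively compact. Let $b$ be a limit point with $b_t<Q_t$. Along the subsequence, $b^N$ eventually has slope $v_N$ in a fixed neighbourhood of $t$, so $\dot b_t=v$. The case $b_t>Q_t$ is the same. Hence $b$ is a bid of velocity $v$, which proves existence and (d). This compactness argument also gives continuity in $v$.

For (c), let $s$ be the last time in $[0,t]$ with $b_s=Q_s$. Then
$$|Q_t-b_t|=|Q_t-Q_s|-v(t-s)\le C(t-s)^\eta-v(t-s),$$
and we maximize over $t-s$. ∎

Fix $\alpha\in(0,1)$, and set
$$\pi_\alpha(dv)=\alpha(1-\alpha)v^{\alpha-2}dv,\qquad \mathcal G(Q)_t=\int_0^\infty(R_vQ)_t\,\pi_\alpha(dv).$$
Equation (2) reads $\mathcal G(Q)=\sigma B$. We have $\pi_\alpha(V,\infty)=\alpha V^{\alpha-1}$ and $\int\min\{v,V\}\,\pi_\alpha(dv)=V^\alpha$. Since $R_v0=0$ and
$$\|R_vQ-R_vQ'\|\le\min\{2vT,\|Q-Q'\|\},$$
the map $\mathcal G:\mathcal C_T\to\mathcal C_T$ is well defined and continuous. The value $\mathcal G(Q)_t$ depends only on the path up to time $t$, so $\mathcal G$ also acts on paths indexed by $[0,\infty)$. A change of variables in $v$ gives, for $a,\tau>0$,
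$$\mathcal G\big(aQ_{\cdot/\tau}\big)_t=a^\alpha\tau^{1-\alpha}\,\mathcal G(Q)_{t/\tau}.\tag{3}$$

### 2.2 Uniqueness of solutions

Because $\int v\,\pi_\alpha(dv)=\infty$, we cannot differentiate $\mathcal G(Q)_t$ under the integral when $Q$ is rough. We use instead the concentration of the fast bids near the price.

**Theorem 2.2 (Uniqueness).** *Let $\eta\in(0,1)$ satisfy $\eta/(1-\eta)>1-\alpha$. If $Q,Q'\in\mathcal C_T$ are $\eta$-Hölder and $\mathcal G(Q)=\mathcal G(Q')$, then $Q=Q'$.*

*Proof.* Put $d=Q-Q'$, $z_v=R_vQ-R_vQ'$ and $r=\eta/(1-\eta)$. By Lemma 2.1,
$$\|z_v\|\le\|d\|,\qquad\|z_v-d\|\le Cv^{-r}.\tag{4}$$
Fix $\varepsilon>0$, let $K=\pi_\alpha(\varepsilon,\infty)$, and define the continuous function
$$U(y,t)=\int_\varepsilon^\infty(z_v(t)-y)_+\,\pi_\alpha(dv).$$
By hypothesis $\int_\varepsilon^\infty z_v\,d\pi_\alpha=-\int_0^\varepsilon z_v\,d\pi_\alpha$. This function of $t$ is Lipschitz with constant $\lambda=2(1-\alpha)\varepsilon^\alpha$.

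If $d<y$ on $[s,t]$, each $(z_v-y)_+$ is nonincreasing there, by Lemma 2.1(b). If $d>y$ on $[s,t]$, each $(y-z_v)_+$ is nonincreasing there, and we write $(z_v-y)_+=(y-z_v)_++z_v-y$. Thus
$$U(y,t)\le U(y,s)+\lambda(t-s)\qquad\text{if } d\ne y\text{ on }[s,t].\tag{5}$$

For $a>0$ consider the smooth function
$$\Psi(y)=a+\tfrac K2\big(\sqrt{y^2+a^2}-y\big)\ \ge\ a+K(-y)_+ .$$
We claim that $U(y,t)<\Psi(y)+\lambda t$ everywhere. This holds at $t=0$. It also holds for $|y|\ge\|d\|$, where $U(y,t)\le K(-y)_++\lambda t$. If the claim fails, there is therefore a first time $t>0$ at which equality holds at some point $y$. By (5), necessarily $y=d_t$.

At this time $\Psi+\lambda t$ touches $U(\cdot,t)$ from above at $y$. Hence, as $\delta\to0$,
$$\int_\varepsilon^\infty\big(\delta-|z_v(t)-d_t|\big)_+\,\pi_\alpha(dv)=U(y+\delta,t)+U(y-\delta,t)-2U(y,t)=O(\delta^2).$$
By (4), the integrand is at least $\delta/2$ for $v\ge(2C/\delta)^{1/r}$. For small $\delta$ the integral is then at least a positive multiple of $\delta^{1+(1-\alpha)/r}$. Since $r>1-\alpha$, this is a contradiction, and the claim is proved.

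Letting $a\to0$ gives $U(0,t)\le\lambda t$. Letting $\varepsilon\to0$ then gives $z_v(t)\le0$ for almost every $v$. By (4), $d_t\le0$. Exchanging $Q$ and $Q'$ finishes the proof. ∎

Existence of solutions of (2), for $\alpha>1/2$, will come from the discrete model.

## 3 Discrete model

### 3.1 Evolution

A *market* is a probability space $(I,\mu)$ of bidders with a measurable velocity $v:I\to(0,1]$. The space may be finite. The excess demands $\xi_k=2p_k-1$, $k\ge0$, are i.i.d. with
$$\mathbb E\xi_k=0,\qquad\mathbb E\xi_k^2=\sigma^2>0,\qquad|\xi_k|\le\rho<1 .$$
Let $S_k=\sum_{l<k}\xi_l$, and let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$. We shall use Hoeffding's bound $\mathbb Ee^{t\xi_k}\le e^{t^2/2}$.

The bids $b_k:I\to\mathbb R$ and the max-price evolve by
$$b_0=0,\qquad q_k=\inf\{y:\mu(b_k\le y)\ge p_k\},\qquad b_{k+1}=b_k+vs_k .$$
Here $s_k=1$ on $\{b_k<q_k\}$ and $s_k=-1$ on $\{b_k>q_k\}$. On $\{b_k=q_k\}$, the values $s_k\in[-1,1]$ are chosen by any measurable rule depending on $\xi_0,\dots,\xi_k$, subject to
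$$\int s_k\,d\mu=\xi_k .$$
Thus a bidder sells the fraction $(1+s_k)/2$ of her supply. With $n$ bidders of equal mass and $np_k$ an integer, one may take $s_k=\pm1$, which is the update rule of [5, Section 6.1].

Let $d\pi=v^{-1}d\mu$ and $x_k=q_k-b_k$. From the definitions,
$$x_ks_k=|x_k|,\qquad |b_k|\le\min\Big\{vk,\ 1+\max_{l\le k}|q_l|\Big\},\qquad\int b_k\,d\pi=S_k .\tag{6}$$
The last identity is the conservation law behind the harmonic mean formula. For $u>0$, define
$$L(u)=\mu(v\le u),\qquad K(u)=\pi(v>u),\qquad f_k(u)=\int_{v\le u}s_k\,d\mu .$$
Then $|f_k(u)|\le L(u)$ and $\Phi(u)=L(u)+uK(u)$. The function $\Phi$ is concave, with right derivative $K$. It satisfies $\Phi(0+)=0$, $\Phi(1)=1$, and $\Phi(u)\ge u$ on $[0,1]$. Almost everywhere,
$$\Big(-\frac1\Phi\Big)'=\frac K{\Phi^2},\qquad\Big(\frac u{\Phi}\Big)'=\frac L{\Phi^2}.\tag{7}$$

We write $D_N=\sum_{k<N}|q_k|$. The next lemma bounds $D_N$ from below. Its first part is the usual regret estimate for subgradient descent [10].

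**Lemma 3.1.** *For every bidder,*
$$\max_{k\le N}b_k^2\le2D_N+N,\qquad\sum_{k<N}|b_k|\le2D_N+\frac{Nv}2 .\tag{8}$$
*Moreover,*
$$\sum_{k<N}|S_k|\le\frac N2+N^2\,\Phi\Big(\frac{2D_N}{N^2}\Big).\tag{9}$$

*Proof.* Since $b_ks_k=q_ks_k-|x_k|$, we have $b_{k+1}^2-b_k^2\le2v(|q_k|-|x_k|)+v^2$. Summing gives, for every $N$,
$$\frac{b_N^2}{2v}+\sum_{k<N}|x_k|\le D_N+\frac{Nv}2,$$
and (8) follows. Together with $|b_k|\le vk$, it yields $\sum_{k<N}|b_k|\le Nv/2+\min\{2D_N,vN^2\}$. Integrating against $\pi$ and using (6), we get (9). ∎

### 3.2 An energy inequality

For $0<u<1$ and a bounded function $g$ on $I$, set
$$\langle g\rangle_u=\int_{v>u}g\,d\pi,\qquad A=\frac{2\rho}{1-\rho},\qquad\omega(u)=A+\frac1{\Phi(u)},\qquad J(u)=1+\int_u^1\frac{dw}{\Phi(w)^2}.$$
The energy of $g$ above velocity $u$ is
$$\mathcal E_u(g)=\frac12\int_{v>u}g^2\,\omega(v)\,d\pi+\frac12\int_u^1\langle g\rangle_w^2\,\frac{dw}{\Phi(w)^2}.$$
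When $L(u)<1$, let $\hat g$ be the $\mu$-average of $g$ over $\{v>u\}$, and put
$$Z_u(g)=\int_u^1\langle g\rangle_w\frac{dw}{\Phi(w)^2}+(1+A)\hat g .$$

**Proposition 3.2 (Energy inequality).** *Assume $L(u)\le(1-\rho)/2$. Let $y\in\mathbb R$ and $g=b_k-y$. Then*
$$\mathcal E_u(b_{k+1}-y)-\mathcal E_u(g)\le Z_u(g)\,\xi_k-(q_k-y)\,\omega(u)f_k(u)-\frac u{\Phi(u)}\langle|x_k|\rangle_u+CJ(u),\tag{10}$$
*and $Z_u(g)^2\le CJ(u)\,\mathcal E_u(g)$. The constant $C$ depends only on $\rho$.*

*Proof.* We omit the index $k$. Since $\langle vs\rangle_w=\xi-f(w)$, the left side of (10) equals
$$\mathcal E_u(vs)+\xi\int_u^1\langle g\rangle_w\frac{dw}{\Phi^2}+\Gamma,\qquad\text{where}\quad\Gamma=\int_{v>u}gs\,\omega(v)\,d\mu-\int_u^1\langle g\rangle_wf(w)\frac{dw}{\Phi^2}.$$
As $v\,\omega(v)\le1+A$ and $|\langle vs\rangle_w|\le1$, we have $\mathcal E_u(vs)\le CJ(u)$.

Write $g=d-x$ with $d=q-y$. By Fubini's theorem and the first identity in (7),
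$$\int_u^1\frac{Kf}{\Phi^2}\,dw=\int s\Big(\frac1{\Phi(u\vee v)}-1\Big)d\mu=\int_{v>u}s\,\omega(v)\,d\mu+\omega(u)f(u)-(1+A)\xi .$$
So the terms of $\Gamma$ containing $d$ add up to $d\,[(1+A)\xi-\omega(u)f(u)]$.

For the terms containing $x$ we use $xs=|x|$, $|f|\le L$ and the second identity in (7). Their sum is at most
$$-\int_{v>u}|x|\,\omega(v)\,d\mu+\int_{v>u}|x|\Big(\frac v{\Phi(v)}-\frac u{\Phi(u)}\Big)d\pi=-A\int_{v>u}|x|\,d\mu-\frac u{\Phi(u)}\langle|x|\rangle_u .$$

Finally, $d-\hat g$ is the $\mu$-average of $x$ over a set of mass at least $(1+\rho)/2$. By the choice of $A$,
$$(1+A)(d-\hat g)\xi\le(1+A)\frac{2\rho}{1+\rho}\int_{v>u}|x|\,d\mu=A\int_{v>u}|x|\,d\mu .$$
Adding these estimates proves (10). The bound on $Z_u$ follows from the Cauchy–Schwarz inequality and from $\hat g^2\le2\int_{v>u}g^2d\mu\le4\mathcal E_u(g)$. ∎

### 3.3 Pinning of the max-price

**Theorem 3.3 (Pinning transition).**

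*(a) For every market and every $N\ge1$,*
$$\frac1N\sum_{k<N}\mathbb E|q_k|\le C\int_0^1\min\Big\{N,\frac1{\Phi(u)^2}\Big\}\,du,$$
*where $C$ depends only on $\rho$.*

*(b) If $\Phi(u)\ge cu^\beta$ on $[0,1]$ for some $c>0$ and $\beta<1/2$, then $\limsup_ND_N/N$ is almost surely bounded by a deterministic constant.*

*(c) If $\Phi(u)\le C\sqrt u$ on $[0,1]$ for some $C$, then $\limsup_ND_N/N=\infty$ almost surely.*

*Proof.* Take $u$ with $L(u)\le(1-\rho)/2$, and define
$$E_k=\mathcal E_u(b_k)+\frac{\omega(u)}2\int_{v\le u}b_k^2\,d\pi,\qquad Z_k=Z_u(b_k),\qquad d\mu_u=\frac{\min\{1,u/v\}}{\Phi(u)}\,d\mu .$$
Note that $\mu_u$ is a probability measure. The increment of the second term of $E_k$ is at most
$$\omega(u)\Big(q_kf_k(u)-\int_{v\le u}|x_k|\,d\mu\Big)+C .$$
Adding (10) with $y=0$, we obtain
$$E_{k+1}-E_k\le Z_k\xi_k-\int|x_k|\,d\mu_u+CJ(u).\tag{11}$$
The variables $Z_k$ are bounded and $\mathcal F_k$-measurable, so $M_N=\sum_{k<N}Z_k\xi_k$ is a martingale. In particular $\mathbb EE_k\le CkJ(u)$.

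By (6),
$$\Phi(u)\int b_k\,d\mu_u=uS_k+\int_{v\le u}(v-u)b_k\,d\pi,$$
and the last integral has modulus at most $ukL(u)$. Since $q_k=\int(x_k+b_k)\,d\mu_u$, summing (11) gives
$$D_N\le M_N+CNJ(u)+uN^2+\frac u{\Phi(u)}\sum_{k<N}|S_k| .\tag{12}$$

(a) If $N^{-1/2}\le(1-\rho)/2$, take $u=u_N$ as in (1). As $\mathbb E|S_k|\le\sqrt N$, we get $\mathbb ED_N/N\le CJ(u_N)+2Nu_N$, which is the claim. For the remaining values of $N$, use $|q_k|\le k$.

(b) Now $J$ is bounded. For large $N$ take $u=N^{-2}$. Then (12) becomes $D_N\le M_N+C_0N$. Since $\mathbb EZ_k^2\le C\,\mathbb EE_k\le Ck$, we have $\mathbb ED_N^2\le CN^2$.

We use this to improve the bound on $M_N$. Splitting the integral in $Z_k$ at $w=N^{-1/8}$ gives
$$Z_k^2\le Cw^{1-2\beta}E_k+Cw^{-2}\int b_k^2\,d\mu .$$
By (8), $\sum_{k<N}b_k^2\le(2D_N+N)^{3/2}$ for every bidder. Therefore
$$\mathbb EM_N^2\le Cw^{1-2\beta}N^2+Cw^{-2}N^{3/2}\le CN^{2-\varepsilon}$$
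for some $\varepsilon>0$. Thus $\mathbb P(D_N>(C_0+1)N)\le CN^{-\varepsilon}$. We conclude by the Borel–Cantelli lemma along powers of $2$ and the monotonicity of $D_N$.

(c) By (9), $N^{-3/2}\big|\sum_{k<N}S_k\big|\le1+C\sqrt{D_N/N}$. The variables $N^{-3/2}\sum_{k<N}S_k$ converge in law to a nondegenerate Gaussian. Their upper limit therefore exceeds any given number with positive probability. By Kolmogorov's zero–one law it is almost surely infinite. ∎

**Example 3.4 (Power laws).** Suppose $L(u)\sim\kappa u^\alpha$ as $u\to0$, with $\kappa>0$ and $0<\alpha<1$. Then
$$\Phi(u)=u\int_u^\infty L(w)\,w^{-2}\,dw\sim\frac{\kappa}{1-\alpha}\,u^\alpha .$$
Hence $D_N/N$ is almost surely bounded for $\alpha<1/2$, and almost surely unbounded for $\alpha\ge1/2$. At $\alpha=1/2$ its mean is $O(\log N)$.

### 3.4 Distance between the bids and the max-price

In the unpinned phase we need estimates that are uniform in time. We write $\|\cdot\|_m$ for the norm of $L^m(\mathbb P)$. Suprema over bidders are essential suprema.

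**Proposition 3.5.** *Let $\theta>0$ and $0<u\le u_*<1$. Assume that*
$$wK(w)\ge\big(\tfrac12+\theta\big)\Phi(w)\quad\text{for }w\in[u,u_*],\qquad L(u_*)\le\min\Big\{\frac{1-\rho}4,\frac\theta A\Big\}.\tag{13}$$
*Then, for all $N,m\ge1$,*
$$\Big\|\max_{k\le N}\sup_{v>u}|q_k-b_k|\Big\|_m\le C\,\frac u{\Phi(u)^2}\Big(m+\log_+\big(N\Phi(u)^2\big)\Big),$$
*where $C$ depends only on $\theta$, $\rho$ and $u_*$.*

*Proof.* For $w\in[u,u_*]$ put
$$\ell(w)=\frac w{\Phi(w)^2},\qquad G(w)=\ell(w)\big(m+\log_+(N\Phi(w)^2)\big).$$
By (13), $\Phi(w)w^{-1/2-\theta}$ is nondecreasing on this interval. So, for $u\le w\le w'\le u_*$,
$$\ell(w')\le(w/w')^{2\theta}\ell(w),\qquad1\le J(w)\le C\ell(w),\qquad wK(w)-L(w)\ge2\theta\,\Phi(w).\tag{14}$$
Define the barycenter $\bar b_k(w)=\langle b_k\rangle_w/K(w)$ and the centered bids $g_k=b_k-\bar b_k(w)$. Set
$$E_k(w)=\mathcal E_w(g_k),\qquad\Lambda_k(w)=\ell(w)\vee\max_{l\le k}\sup_{v>w}|g_l|,\qquad P(w)=\max_{k\le N}|q_k-\bar b_k(w)| .$$
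We bound $E$ in terms of $\Lambda$, then $\Lambda$ in terms of $P$, and finally $P$ in terms of $E$. In the first two steps $w$ is fixed and omitted from the notation.

**Step I. The energy.** Let $X_k=\langle|x_k|\rangle_w/K$. Then $|q_k-\bar b_k|\le X_k$ and $\langle|g_k|\rangle_w\le2KX_k$.

By (7), the term linear in $y$ of $\mathcal E_w(g+y)$ is $y\,\omega(w)\langle g\rangle_w$. Hence centering at the barycenter minimizes the energy, and $E_{k+1}\le\mathcal E_w(b_{k+1}-\bar b_k)$. Apply (10) with $y=\bar b_k$. Since $(wK-L)/\Phi-AL\ge\theta$, we get
$$E_{k+1}\le E_k+Z_k\xi_k-\theta X_k+C\ell,\qquad Z_k=Z_w(g_k),\quad Z_k^2\le C\ell E_k .$$
For $w'\ge w$ we have $\langle g_k\rangle_{w'}^2\le K(w')\Lambda_k\langle|g_k|\rangle_w$. Using (7) once more,
$$E_k\le C\Lambda_k\frac{\langle|g_k|\rangle_w}{\Phi}\le\frac{C\Lambda_kX_k}w .$$

Introduce the $\mathcal F_k$-measurable variables
$$Y_k=\frac{wE_k}{\ell\Lambda_k},\qquad\varepsilon_k=\frac w{\Lambda_k}\le\Phi^2\le1,\qquad\zeta_k=\frac{wZ_k}{\ell\Lambda_k}.$$
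As $\Lambda_k$ is nondecreasing, the preceding estimates give
$$Y_{k+1}\le Y_k+\zeta_k\xi_k+\varepsilon_k(C-cY_k),\qquad\zeta_k^2\le C\varepsilon_kY_k,$$
with $c>0$. By Hoeffding's bound, for a small fixed $\lambda>0$,
$$\mathbb E\big[e^{\lambda Y_{k+1}}\mid\mathcal F_k\big]\le e^{\lambda Y_k}\exp\big(\lambda\varepsilon_k(C-cY_k/2)\big)\le e^{\lambda Y_k}+C'\Phi^2 .$$
For the last inequality, consider separately $Y_k\ge2C/c$ and $Y_k<2C/c$. So $e^{\lambda Y_k}+C'(N-k)\Phi^2$, $k\le N$, is a nonnegative supermartingale. For $Y^*=\max_{k\le N}Y_k$ we obtain $\mathbb P(Y^*>y)\le(1+C'N\Phi^2)e^{-\lambda y}$, and thus $\ell\,\|Y^*\|_m\le CG$. Since $wE_k\le\ell\,Y^*\Lambda_N$, the Cauchy–Schwarz inequality yields
$$\Big\|\max_{k\le N}\sqrt{wE_k(w)}\Big\|_m\le C\sqrt{G(w)\,\|\Lambda_N(w)\|_m}.\tag{15}$$

**Step II. The individual bids.** We have $\bar b_{k+1}-\bar b_k=(\xi_k-f_k)/K$. Consider a bidder with $v>w$. If $g_k>P$ and $k\le N$, she loses round $k$, and (14) gives
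$$g_{k+1}-g_k\le-w-\frac{\xi_k-L}K\le-\frac{\xi_k+2\theta\Phi}K .$$
The symmetric bound holds if $g_k<-P$. Also $g_0=0$, and $|g_{k+1}-g_k|\le2$ in every round. Looking at the excursions of $g$ above $P$ and below $-P$, we find
$$\Lambda_N\le\ell+P+2+\frac WK,\qquad W=\max_{l\le k\le N}\big(|S_k-S_l|-2\theta\Phi(k-l)\big).$$

Split $\{0,\dots,N\}$ into at most $1+N\Phi^2$ blocks of length $\lceil\Phi^{-2}\rceil$. For the first point $a$ of a block, let
$$W_a=\sup_{k\ge a}\big(|S_k-S_a|-2\theta\Phi(k-a)\big).$$
Then $W\le2\max_aW_a+4\theta/\Phi$. The exponential supermartingale with parameter $4\theta\Phi$ gives $\mathbb P(W_a>y)\le2e^{-4\theta\Phi y}$. As $1/(K\Phi)\le2\ell$, a union bound shows that $\|W/K\|_m\le CG$. Hence
$$\|\Lambda_N(w)\|_m\le\|P(w)\|_m+CG(w).\tag{16}$$

**Step III. The max-price.** Let $w_j=2^ju$ for $0\le j\le j_*$, where $w_{j_*}\in(u_*/2,u_*]$. Take $w=w_j$ with $j<j_*$. Since $\langle g_k\rangle_w=0$,
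$$\bar b_k(2w)-\bar b_k(w)=-\frac1{K(2w)}\int_{w<v\le2w}g_k\,d\pi .$$
We have $K(w)\le\Phi(2w)/w$ and $K(2w)\ge\Phi(2w)/(4w)$. By Cauchy–Schwarz,
$$|\bar b_k(2w)-\bar b_k(w)|^2\le\frac{K(w)}{K(2w)^2}\,2\Phi(2w)E_k(w)\le32\,wE_k(w).$$

Now take $w=w_{j_*}$. Each of the sets $\{b_k\le q_k,\ v>w\}$ and $\{b_k\ge q_k,\ v>w\}$ has $\mu$-mass at least $(1-\rho)/4$. On one of them, $|g_k|\ge|q_k-\bar b_k(w)|$. As $w>u_*/2$, it follows that $|q_k-\bar b_k(w)|^2\le CwE_k(w)$. Telescoping and using (15), we get
$$\|P(w_j)\|_m\le C\sum_{i=j}^{j_*}\sqrt{G(w_i)\,\|\Lambda_N(w_i)\|_m}.\tag{17}$$

**Step IV. Conclusion.** By (14) and the concavity bound $\Phi(w_i)\le2^{i-j}\Phi(w_j)$, we have $\sum_{i\ge j}G(w_i)\le CG(w_j)$. The number
$$\chi=\max_j\frac{\|\Lambda_N(w_j)\|_m}{G(w_j)}$$
is finite, because $|b_k|\le k$. By (16) and (17), $\chi\le C\sqrt\chi+C$, so $\chi\le C$. Therefore $\|\Lambda_N(u)\|_m$ and $\|P(u)\|_m$ are both at most $CG(u)$. Since $|q_k-b_k|\le P(u)+\Lambda_N(u)$ on $\{v>u\}$, the proof is complete. ∎

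## 4 Scaling limit of the discrete model

Fix a reference market for which $\Phi$ is regularly varying at $0$ with index $\alpha\in(1/2,1]$:
$$\lim_{u\to0}\frac{\Phi(Vu)}{\Phi(u)}=V^\alpha\qquad\text{for all }V>0.\tag{18}$$
Define $u_N$ and $a_N$ by (1), and let $H=1-1/(2\alpha)$. Then $u_N\to0$ and $a_N=N^{H+o(1)}\to\infty$.

At scale $N$, the auction may be run in the reference market itself. More generally, it may be run in a market depending on $N$, whose function $\Phi_N$ satisfies
$$\sup_{u\ge\varepsilon u_N}\Big|\frac{\Phi_N(u)}{\Phi(u)}-1\Big|\to0\qquad\text{for every }\varepsilon>0.\tag{19}$$
The law of the demand is fixed. Interpolating linearly between rounds, set
$$Q^N_t=\frac{q_{Nt}}{a_N},\qquad S^N_t=\frac{S_{Nt}}{\sqrt N}.$$
Paths are given the topology of locally uniform convergence. By Donsker's theorem [4], $S^N$ converges in law to $\sigma B$.

### 4.1 Max-price fluctuations

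**Theorem 4.1.** *Assume (18) and (19), with $1/2<\alpha\le1$. Then $(Q^N,S^N)$ is tight, and*
$$ca_N\le\mathbb E\max_{k\le N}|q_k|\le Ca_N$$
*for large $N$, with $c>0$. If $\alpha<1$, every limit point $(Q,\sigma B)$ has the following properties.*

*(a) Almost surely, $Q$ is locally $\eta$-Hölder for every $\eta<H$, and $\mathcal G(Q)=\sigma B$.*

*(b) For all $m\ge1$,*
$$c\,m^{1/(2\alpha)}\le\Big\|\int_0^1|Q_t|\,dt\Big\|_m\le\Big\|\sup_{t\le1}|Q_t|\Big\|_m\le C\,m^{1/(2\alpha)} .$$
*In particular, $Q$ is not a Gaussian process.*

*Proof.* We work on $[0,T]$ with $T$ a positive integer, and constants may depend on $T$. Quantities attached to the $N$-th market carry the index $N$.

**Step I. Approximation by a barycenter.** The concave functions $\varphi_N(V)=\sqrt N\,\Phi_N(Vu_N)$ converge to $V^\alpha$, locally uniformly on $[0,\infty)$. Hence their right derivatives converge too, and for $V>0$,
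$$\varphi_N'(V)=u_N\sqrt N\,K_N(Vu_N)\to\alpha V^{\alpha-1},\qquad\sqrt N\,L_N(Vu_N)\to(1-\alpha)V^\alpha .\tag{20}$$

Fix $0<\theta<\alpha-1/2$, and then $\delta>0$ with $((1+\delta)^\alpha-1)/\delta>1/2+\theta$. By concavity,
$$wK_N(w)\ge\frac{\Phi_N((1+\delta)w)-\Phi_N(w)}\delta .$$
So (18) and (19) provide a fixed $u_*$ such that (13) holds on $[u_N,u_*]$ for all large $N$.

Let $V\ge1$ and $u=Vu_N$. The barycenter satisfies $K_N(u)\,\bar b_k(u)=S_k-\sum_{l<k}f_l(u)$. After rescaling, this gives
$$Q^N=\frac{S^N-F^{N,V}}{\varphi'_N(V)}+\Delta^{N,V}.\tag{21}$$
Here $F^{N,V}$ vanishes at $0$ and is Lipschitz with constant $\sqrt NL_N(Vu_N)$, and $\Delta^{N,V}$ is the rescaled difference $q-\bar b(u)$. Proposition 3.5, applied to $NT$ rounds, yields
$$\limsup_N\Big\|\sup_{t\le T}|\Delta_t^{N,V}|\Big\|_m\le CV^{1-2\alpha}(m+\log V).\tag{22}$$

**Step II. Tightness and upper bounds.** Let $\operatorname{osc}_\tau$ denote the modulus of continuity on $[0,T]$ at scale $\tau\le1/2$. Hoeffding's bound and the maximal inequality give $\|\sup_{t\le T}|S^N_t|\|_m\le C\sqrt m$. By uniform integrability,
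$$\lim_N\mathbb E\operatorname{osc}_\tau S^N=\sigma\,\mathbb E\operatorname{osc}_\tau B\le C\sqrt{\tau\log(1/\tau)} .$$
Taking $V=\tau^{-1/(2\alpha)}$ in (20)–(22), we obtain
$$\limsup_N\mathbb E\operatorname{osc}_\tau Q^N\le C\Big(V^{1-\alpha}\sqrt{\tau\log(1/\tau)}+V\tau+V^{1-2\alpha}(1+\log V)\Big)\le C\tau^H\log(1/\tau).$$
Since $Q^N_0=0$, this proves tightness. By Fatou's lemma the same bound holds for every limit point $Q$. For $\eta<H$ the sum $\sum_j2^{j\eta}\operatorname{osc}_{2^{-j}}Q$ then has finite mean, so $Q$ is $\eta$-Hölder.

Taking instead $V=m^{1/(2\alpha)}$, we get
$$\limsup_N\Big\|\sup_{t\le1}|Q^N_t|\Big\|_m\le C\big(V^{1-\alpha}\sqrt m+V+V^{1-2\alpha}(m+\log V)\big)\le Cm^{1/(2\alpha)} .$$
This gives all the upper bounds in the theorem.

**Step III. Lower bounds.** By Skorokhod's representation theorem, we may assume that $(Q^N,S^N)\to(Q,\sigma B)$ almost surely along a subsequence. Dividing (9) by $N^{3/2}$ gives
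$$\frac1N\sum_{k<N}|S^N_{k/N}|\le\frac1{2\sqrt N}+\varphi_N\Big(\frac2N\sum_{k<N}|Q^N_{k/N}|\Big).$$
In the limit,
$$\sigma\int_0^1|B_t|\,dt\le\Big(2\int_0^1|Q_t|\,dt\Big)^\alpha .\tag{23}$$
As $\int_0^1B_t\,dt$ is a nondegenerate Gaussian variable, the lower bound in (b) follows. Since (23) holds for every limit point, Fatou's lemma also gives the lower bound on $\mathbb E\max_{k\le N}|q_k|$.

If $Q$ were Gaussian, we would have $\|Q_t\|_m\le C\sqrt m$ uniformly on $[0,1]$. For $\alpha<1$, Minkowski's inequality shows that this contradicts the lower bound in (b).

**Step IV. The equation.** Let $\alpha<1$, and keep the subsequence of Step III. The rescaled bid $b^N_t=b_{Nt}/a_N$ has velocity $\tilde v=v/u_N$. With $\tilde\pi_N=u_N\sqrt N\,\pi_N$, the conservation law in (6) reads
$$\int b^N_t\,d\tilde\pi_N=S^N_t .$$
Fix $0<\varepsilon<V$. By (6), the bidders with $\tilde v\le\varepsilon$ contribute at most $T\varphi_N(\varepsilon)$ in modulus. Those with $\tilde v>V$ contribute at most $(\|Q^N\|+1/a_N)\varphi'_N(V)$.

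By Lemma 2.1(a),(d) and compactness, $\|b^N-R_{\tilde v}Q\|\to0$ uniformly over the bidders with $\tilde v\in(\varepsilon,V]$. By (20), the image of $\tilde\pi_N$ under $\tilde v$ converges weakly to $\pi_\alpha$ on this interval. Hence
$$\Big|\sigma B_t-\int_\varepsilon^V(R_vQ)_t\,\pi_\alpha(dv)\Big|\le T\varepsilon^\alpha+\|Q\|\,\alpha V^{\alpha-1}.$$
Letting $\varepsilon\to0$ and $V\to\infty$ gives $\mathcal G(Q)=\sigma B$. ∎

### 4.2 Invariance principle

**Theorem 4.2.** *Assume (18) and (19).*

*(a) If $\alpha=1$, then $(Q^N,S^N)$ converges in law to $(\sigma B,\sigma B)$.*

*(b) Let $2/3<\alpha<1$. For almost every Brownian path, equation (2) has exactly one solution $Q$ that vanishes at $0$ and is locally Hölder of every order less than $H$. The pair $(Q^N,S^N)$ converges in law to $(Q,\sigma B)$. The process $Q$ is adapted to $B$ and self-similar of index $H$. Moreover,*
$$c\,m^{1/(2\alpha)}\le\|Q_1\|_m\le C\,m^{1/(2\alpha)}\qquad\text{for all }m\ge1,$$
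*so $Q_t$ is non-Gaussian for every $t>0$.*

*Proof.* (a) By (20), $\varphi'_N(V)\to1$ and $F^{N,V}\to0$. Then (21) and (22) give
$$\limsup_N\mathbb E\|Q^N-S^N\|\le C\,\frac{1+\log V}V,$$
and we let $V\to\infty$.

(b) We have $H/(1-H)=2\alpha-1>1-\alpha$. So Theorem 2.2 applies with some $\eta<H$. The $\eta$-Hölder paths in $\mathcal C_T$ form a countable union of compact sets, and $\mathcal G$ is continuous and injective on this union. Its image is therefore a Borel set, on which $\mathcal G^{-1}$ is Borel.

By Theorem 4.1, limit points exist, and each of them satisfies $Q=\mathcal G^{-1}(\sigma B)$ on every interval $[0,T]$. This proves existence, uniqueness, adaptedness and convergence.

By (3), $\tau^HQ_{\cdot/\tau}$ solves (2) for the Brownian motion $\tau^{1/2}B_{\cdot/\tau}$. It therefore has the same law as $Q$. Consequently $\|\int_0^1|Q_t|\,dt\|_m\le\|Q_1\|_m$, and the moment bounds follow from Theorem 4.1(b). ∎

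**Example 4.3.** If the harmonic mean $h=(\int v^{-1}d\mu)^{-1}$ is positive, then $\Phi(u)\sim u/h$ and $a_N\sim h\sqrt N$. For uniform velocities on $(0,1]$, $\Phi(u)=u(1+\log(1/u))$ and $a_N\sim2\sqrt N/\log N$. In both cases the limit is Brownian. For the power laws of Example 3.4 with $\alpha>1/2$, condition (18) holds and
$$a_N\sim\Big(\frac{1-\alpha}\kappa\Big)^{1/\alpha}N^H .$$

**Remark 4.4 (Floor and ceiling).** Consider one of these power laws with $\alpha>1/2$, steps $\gamma v$, and bids confined to $[0,1]$, all starting at a fixed interior point. No bid leaves the range of the past max-prices by more than $\gamma$. So the boundary has no effect before the first round $T_\gamma$ in which the max-price is within $\gamma$ of $\{0,1\}$. The upper bound in Theorem 4.1 and inequality (23) show that $\gamma^{2\alpha/(2\alpha-1)}\,T_\gamma$ is tight in $(0,\infty)$ as $\gamma\to0$. With a positive harmonic mean, the corresponding time has order $\gamma^{-2}$.

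**Remark 4.5.** The assumption $\alpha>2/3$, that is $H>1/4$, is used only to apply Theorem 2.2. Uniqueness for (2) at lower regularity would extend Theorem 4.2(b) to all $\alpha\in(1/2,1)$. We leave this open.

## 5 Random velocities

A fixed finite market has a positive harmonic mean, so it is eventually diffusive. We now show that a market with $n$ bidders displays the behavior found above during $o(n^2)$ rounds.

**Proposition 5.1.** *Fix a reference market. At scale $N$, take $n=n(N)$ bidders of mass $1/n$, with $n/\sqrt N\to\infty$. Let their velocities be independent samples from the reference market, independent of the demand. Then (19) holds in probability, and:*

*(a) with probability tending to one, the bound of Theorem 3.3(a) holds conditionally on the velocities, with the reference function $\Phi$ and a larger constant;*

*(b) if (18) holds with $2/3<\alpha\le1$, then $(Q^N,S^N)$ converges in law to the limit in Theorem 4.2.*

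*Proof.* The variable $\Phi_N(u)$ is an average of $n$ i.i.d. variables in $[0,1]$ with mean $\Phi(u)$. Its variance is at most $\Phi(u)/n$.

Fix $\varepsilon,\delta\in(0,1)$. Let $w_0=1$, and choose $w_j$ with $\Phi(w_j)=(1+\delta)^{-j}$, stopping at the first $j$ with $w_j\le\varepsilon u_N$. By concavity, all these points satisfy $\Phi(w_j)\ge\varepsilon N^{-1/2}/(1+\delta)$. Chebyshev's inequality gives
$$\mathbb P\Big(\max_j\Big|\frac{\Phi_N(w_j)}{\Phi(w_j)}-1\Big|>\delta\Big)\le\sum_j\frac1{\delta^2n\,\Phi(w_j)}\le C_{\varepsilon,\delta}\frac{\sqrt N}n\to0 .$$
Both $\Phi_N$ and $\Phi$ are nondecreasing and equal $1$ on $[1,\infty)$. So (19) holds in probability.

On the event that $\Phi_N\ge\Phi/2$ on $[u_N,1]$, we have $\min\{N,\Phi_N^{-2}\}\le4\min\{N,\Phi^{-2}\}$ on $(0,1]$. This gives (a).

For (b), every subsequence has a further subsequence along which (19) holds almost surely. Apply Theorem 4.2 conditionally on the velocities, and then use dominated convergence. ∎
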